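\documentclass[a4paper,12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}
\title{\textbf{Information Sale on a Network:\\ The Sharp Range for Exclusive Contracts}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the quadratic-Gaussian model of Do, Han and Li (2024), in which a monopolist sells data to buyers who see their neighbors' signals. They forbid quality discrimination and show that the seller serves a \emph{maximum independent set} if the prior precision $z_0$ is below roughly $1/(4\sqrt\gamma)$, where $\gamma$ is the marginal cost of precision. I show that the ban is redundant: on every network and for every prior, the seller chooses a single quality. I then extend the characterization to $z_0\le\frac12\sqrt{m/\gamma}$, where $m$ is the independence number. The constant $\frac12$ is best possible for every $m$, and I find the exact constant that replaces it under any bounds on the number of buyers and the size of cliques. For each rational constant strictly between $\frac12$ and $1$, it is NP-hard to decide whether the seller can do better than serving a maximum independent set, even when such a set is given.
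\end{abstract}

\section{Introduction}

A vendor of data competes with her own customers. An analyst who subscribes to a database discusses his findings with colleagues, and each of them then has less reason to subscribe. The vendor can respond by selling accurate data to a few customers who do not talk to each other. She can also sell coarse data to many, or tailor each customer's quality to his position in the network.

\citet{DHL}, henceforth DHL, give a condition under which the first policy is best. In their model $n$ buyers estimate a Gaussian state with prior precision $z_0$, and precision costs the seller $\gamma$ per unit. Their main theorem says that the seller serves a maximum independent set, provided that she must offer a single quality and that
\begin{equation}\label{eq:dhl}
z_0<\frac{1}{2\sqrt\gamma}\,\frac{n+1}{2n+1}.
\end{equation}

This paper removes the first hypothesis and replaces the second by a sharp one. Proposition~\ref{prop:uniform} shows that a seller who may discriminate in quality never does so. Theorem~\ref{thm:main} shows that, on a network with independence number $m$ and clique number $\omega\ge2$, the conclusion of DHL holds whenever
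\begin{equation}\label{eq:new}
z_0<\kappa\bigl(\min\{n/m,\omega\}\bigr)\sqrt{\frac m\gamma}.
\end{equation}
Here $\kappa$ is an explicit function with values in $(\frac12,\frac23]$, and $\kappa(r)=\frac12+\frac1{8r}+O(r^{-2})$. On every such network the bound in \eqref{eq:new} is more than $\frac{2n+1}{n+1}\sqrt m$ times the bound in \eqref{eq:dhl}. It cannot be raised on the class of networks with independence number $m$, at most $n$ buyers and clique number at most $\omega$.

The remaining results concern more precise priors and unequal buyers. Each network with a link has a single cutoff for $z_0$. Above it the seller, if she trades at all, sells coarse data to more than $m$ buyers. Locating this cutoff is NP-hard even when a maximum independent set is known. Finally, the characterization with constant $\frac12$ extends to buyers who have different stakes in their decisions.

\subsection{Related Literature}

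Three lines of work bear on this paper. The first is the sale of information to interacting buyers. \citet{AP} show that personalized noise can protect a seller against leakage through asset prices, \citet{BCT} study a seller whose customers compete downstream, and \citet{Manea} studies resale on a network. The closest paper is DHL, from which I take the model and the candidate contract. I know of no later strengthening of their theorem. Their proof drops one buyer from the target and then perturbs the precision. Mine compares all targets and precisions at once.

The second is the provision and pricing of local public goods. \citet{BK} relate specialized equilibria to maximal independent sets. For a good of which one copy satisfies a whole neighborhood, \citet{FKLP} bound revenue by the expected weight of a maximum-weight independent set. They and \citet{EEF} also prove hardness results. In the present model a second signal has positive value and quality is chosen, so an independent target need not be optimal.

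The third consists of lower bounds on the independence number. I use the inequality of \citet{Caro} and \citet{Wei}, and its random-order proof \citep{AS}. DHL apply that inequality to compare optimal and efficient precision; here it bounds revenue. The extremal networks are the unions of cliques familiar from Tur\'an's theorem. For bounded cliques I use a local form of a bound of \citet{Faj}, conjectured by \citet{BRRS}; see also \citet{KP}. I claim no credit for these inequalities.

\section{Model}

The buyers $N=\{1,\dots,n\}$ are the nodes of an undirected network $G$, and $N_i$ is the set of neighbors of $i$, with $i\notin N_i$. A set of buyers is \emph{independent} if no two are linked, and a \emph{clique} if every two are. The largest sizes of such sets are $m=\alpha(G)$ and $\omega$. I assume throughout that $G$ has a link, so that $m<n$ and $\omega\ge2$.

The state is $\theta\sim N(0,1/z_0)$ with $z_0>0$. Events unfold as follows.
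\begin{itemize}
\item[(1)] The seller publicly offers a contract $C=(z_i,p_i)_{i\in N}$ with $z_i,p_i\ge0$.
\item[(2)] The buyers decide simultaneously. If $i$ accepts, he pays $p_i$ and obtains $s_i=\theta+\epsilon_i$, where $\epsilon_i\sim N(0,1/z_i)$. The errors and $\theta$ are independent, and $z_i=0$ means no signal.
\item[(3)] Each buyer sees the signals obtained by himself and his neighbors, takes an action $a_i$, and suffers the loss $(a_i-\theta)^2$.
\end{itemize}
As in DHL, the seller chooses among contracts for which acceptance by all is an equilibrium. The \emph{target} is $M(C)=\{i:z_i>0\}$, and profit is
\[
\pi(C)=\sum_{i\in N}p_i-\gamma\max_{i\in N}z_i,\qquad\gamma>0.
\]
DHL allow only \emph{uniform} contracts, with $z_i\in\{0,z\}$ for all $i$ and cost $\gamma z$. I allow any precisions, so the seller may collect one database and hand out degraded versions. The cost $\gamma\max_iz_i$ is the only coordinatewise nondecreasing cost that agrees with theirs on uniform contracts.

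\section{Analysis}

\subsection{Consumer Behaviors}

A buyer who sees signals of total precision $Z$ chooses the posterior mean and has expected loss $1/(z_0+Z)$. Rejecting an offer deprives him of his own signal only. This gives the participation constraint derived by DHL.

\begin{lemma}\label{lem:price}
Let $Z_i=\sum_{j\in N_i}z_j$. When the others accept, buyer $i$ is willing to accept if and only if
\[
p_i\le\frac1{z_0+Z_i}-\frac1{z_0+Z_i+z_i}.
\]
\end{lemma}

These constraints bind at an optimum, and from now on I take them to bind. Profit is then continuous in $(z_i)$ and at most $n/z_0-\gamma\max_iz_i$, so an optimal contract exists.

It is convenient to measure precision in units of $z_0$ and money in units of $1/z_0$. Put
\[
x_i=\frac{z_i}{z_0},\qquad t=\max_ix_i,\qquad\rho=z_0\sqrt{\frac\gamma m}.
\]
The seller's cost is then $m\rho^2t$. Under a uniform contract, a purchaser who sees $k$ signals, his own included, pays $h_k(t)$. An isolated clique of $k$ purchasers pays $f_k(t)$ in total, where
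\[
h_k(t)=\frac{t}{(1+(k-1)t)(1+kt)},\qquad f_k(t)=k\,h_k(t).
\]

\begin{example}
Take two linked buyers, $\gamma=1$ and $z_0=0.6$. In the original units, the best sale to one buyer has $z=0.4$ and earns $4/15$. Selling $z=0.2$ to both at price $0.25$ earns $0.3$. Some bound on $z_0$ is therefore needed for an independent target to be optimal.
\end{example}

\subsection{Optimal Contract}

The first result turns the key assumption of DHL into a conclusion.

\begin{proposition}\label{prop:uniform}
For every network and all $z_0,\gamma>0$, every optimal contract is uniform.
\end{proposition}

Raising $z_i$ increases the price paid by $i$ and reduces the prices paid by his neighbors. Both effects weaken as $z_i$ grows. The proof shows that wherever they balance, the second weakens faster. An intermediate quality is thus never a local maximum of revenue.

\begin{definition}
For $\rho<1$, a contract is \emph{exclusive} if $M(C)$ is a maximum independent set and
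\[
z_i=\sqrt{\frac m\gamma}-z_0,\qquad p_i=\frac1{z_0}-\sqrt{\frac\gamma m}\qquad\text{for all }i\in M(C).
\]
\end{definition}

These are the contracts in the theorem of DHL. To state the range in which they are optimal, let $F_0=0$ and let $F_k(t)=\max_{1\le j\le k}f_j(t)$, over integers $j$, be the best revenue from a clique of $k$ buyers. Extend $F_r(t)$ to real $r\ge0$ by linear interpolation in $r$. For $r>1$ define
\begin{equation}\label{eq:kappa}
\kappa(r)=\min_{0\le t\le1/2}\frac{1-\sqrt{(1+t)F_r(t)-t}}{1+t}.
\end{equation}

\begin{lemma}\label{lem:kappa}
The function $\kappa$ is nonincreasing, $\frac12<\kappa(r)\le\frac23$, and $\kappa(2)<\frac9{16}$. As $r\to\infty$, $\kappa(r)=\frac12+\frac1{8r}+O(r^{-2})$.
\end{lemma}

Numerically, $\kappa(2)\approx0.556$ and $\kappa(3)\approx0.538$. Let $T(n,m)$ be the network of $n$ buyers split into $m$ mutually unlinked cliques whose sizes differ by at most one. The following is the main result.

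\begin{theorem}\label{thm:main}
Let $n>m\ge1$ and $\omega\ge2$ be integers, and let $r=\min\{n/m,\omega\}$. Consider the networks with independence number $m$, at most $n$ buyers and clique number at most $\omega$. Quality discrimination is allowed.
\begin{itemize}
\item[(i)] If $z_0<\kappa(r)\sqrt{m/\gamma}$, then on each of these networks the optimal contracts are exactly the exclusive contracts.
\item[(ii)] If $z_0>\kappa(r)\sqrt{m/\gamma}$, then on one of them, namely $T(mr,m)$, no optimal contract targets a maximum independent set.
\end{itemize}
\end{theorem}

The limit $\frac12$ has a simple source. An exclusive contract earns $m(1-\rho)^2$ in normalized units. Alternatively, the seller can give every member of a $k$-clique the precision $t=1/k$. For large $k$ this costs almost nothing and brings in about $\frac14$ per clique. With $m$ such cliques, the two policies break even near $\rho=\frac12$. The work lies in showing that no other network and no other contract does better.

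\begin{corollary}\label{cor:special}
The optimal contracts are exactly the exclusive ones under each of the following conditions.
\begin{itemize}
\item[(i)] $z_0\le\frac12\sqrt{m/\gamma}$.
\item[(ii)] $G$ has no triangle and $z_0<\kappa(2)\sqrt{m/\gamma}$.
\item[(iii)] $z_0<\kappa(n)/\sqrt\gamma$.
\end{itemize}
The constants in (i) and (ii) are best possible for every $m$, and the constant in (iii) is best possible for every $n\ge2$.
\end{corollary}

\subsection{More Precise Priors}

A particular network may support exclusive contracts beyond the bound for its class. Once they cease to be optimal, however, they never become optimal again.

\begin{theorem}\label{thm:cutoff}
Each network $G$ with a link has a cutoff $\kappa_G$, independent of $z_0$ and $\gamma$, such that $\kappa(\min\{n/m,\omega\})\le\kappa_G<1$ and the following hold.
\begin{itemize}
\item[(i)] If $z_0<\kappa_G\sqrt{m/\gamma}$, the optimal contracts are exactly the exclusive ones.
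\item[(ii)] If $\kappa_G\sqrt{m/\gamma}<z_0<\sqrt{n/\gamma}$, every optimal contract serves more than $m$ buyers, at a common precision below $z_0/2$.
\item[(iii)] If $z_0\ge\sqrt{n/\gamma}$, the seller serves nobody.
\end{itemize}
\end{theorem}

Formula \eqref{eq:kG} in the Appendix gives $\kappa_G$, but it involves a maximum over all targets. The next result shows that this difficulty is real and separate from that of finding a maximum independent set.

\begin{proposition}\label{prop:hard}
Fix a rational $\rho\in(\frac12,1)$. Given a network and one of its maximum independent sets, with $z_0=1$ and $\gamma=m\rho^2$, it is NP-hard to decide whether some contract earns more than the exclusive contracts.
\end{proposition}

For $\rho\le\frac12$ the answer is always no, by Corollary~\ref{cor:special}.

\subsection{Welfare Analysis}

The expressions of DHL for profit and consumer surplus use only the form of the optimal contract, so they are valid throughout \eqref{eq:new}. The wider range contains new behavior. On a cycle of even length $n\ge4$, their efficient precision is $\sqrt{n/(3\gamma)}-z_0/3$. This exceeds the exclusive precision exactly when $\rho>\frac32(1-\sqrt{2/3})\approx0.275$. Between that value and $\kappa(2)$, the seller still serves a maximum independent set, but her precision is too \emph{low}.

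Outside the range of Theorem~\ref{thm:main}, the seller's loss from remaining exclusive can be bounded sharply.

\begin{proposition}\label{prop:loss}
If $\frac12\le\rho<1$, an exclusive contract earns at least the fraction $4(1-\rho)^2$ of the optimal profit. For every $m$, no larger fraction is valid on all networks with independence number $m$.
\end{proposition}

\subsection{Heterogeneous Buyers}

Suppose, in this subsection only, that the loss of buyer $i$ is $w_i(a_i-\theta)^2$ for a known stake $w_i>0$. Let $W$ be the largest total stake of an independent set.

\begin{proposition}\label{prop:weights}
If $z_0\le\frac12\sqrt{W/\gamma}$, a contract is optimal if and only if its target is an independent set of total stake $W$ and each targeted buyer has
\[
z_i=\sqrt{\frac W\gamma}-z_0,\qquad p_i=w_i\Bigl(\frac1{z_0}-\sqrt{\frac\gamma W}\Bigr).
\]
\end{proposition}

In this range, stakes affect who is served and at what price, but all purchasers still receive the same quality.

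\section{Conclusion}

In the model of DHL, selling one quality to a maximum independent set is optimal without any ban on quality discrimination. The admissible prior precision grows as the square root of the independence number, and unions of nearly equal cliques determine the exact constant.

The analysis keeps several features of that model. Errors are independent across buyers, cost is linear in the best precision sold, and the seller selects the buyers' equilibrium. The extensions to coordination motives and competing sellers proposed by DHL are not addressed here.

\begin{thebibliography}{99}
\bibitem[Admati and Pfleiderer(1986)]{AP} Admati, A. R., and P. Pfleiderer. 1986. ``A monopolistic market for information.'' \emph{Journal of Economic Theory} 39: 400--438.
\bibitem[Alon and Spencer(2016)]{AS} Alon, N., and J. H. Spencer. 2016. \emph{The Probabilistic Method}. Wiley.
\bibitem[Bimpikis et al.(2019)]{BCT} Bimpikis, K., D. Crapis, and A. Tahbaz-Salehi. 2019. ``Information sale and competition.'' \emph{Management Science} 65: 2646--2664.
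\bibitem[Bramoull\'e and Kranton(2007)]{BK} Bramoull\'e, Y., and R. Kranton. 2007. ``Public goods in networks.'' \emph{Journal of Economic Theory} 135: 478--494.
\bibitem[Brause et al.(2016)]{BRRS} Brause, C., B. Randerath, D. Rautenbach, and I. Schiermeyer. 2016. ``A lower bound on the independence number of a graph in terms of degrees and local clique sizes.'' \emph{Discrete Applied Mathematics} 209: 59--67.
\bibitem[Caro(1979)]{Caro} Caro, Y. 1979. ``New results on the independence number.'' Technical report, Tel Aviv University.
\bibitem[Do, Han and Li(2024)]{DHL} Do, J., L. Han, and X. Li. 2024. ``Information sale on network.'' arXiv:2404.05546.
\bibitem[Eden et al.(2017)]{EEF} Eden, A., T. Ezra, and M. Feldman. 2017. ``Pricing social goods.'' arXiv:1706.10009.
\bibitem[Fajtlowicz(1984)]{Faj} Fajtlowicz, S. 1984. ``Independence, clique size and maximum degree.'' \emph{Combinatorica} 4: 35--38.
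\bibitem[Feldman et al.(2013)]{FKLP} Feldman, M., D. Kempe, B. Lucier, and R. Paes Leme. 2013. ``Pricing public goods for private sale.'' arXiv:1305.0085.
\bibitem[Kelly and Postle(2018)]{KP} Kelly, T., and L. Postle. 2018. ``Fractional coloring with local demands and applications to degree-sequence bounds on the independence number.'' arXiv:1811.11806.
\bibitem[Manea(2021)]{Manea} Manea, M. 2021. ``Bottleneck links, essential intermediaries, and competing paths of diffusion in networks.'' \emph{Theoretical Economics} 16: 1017--1053.
\bibitem[Motzkin and Straus(1965)]{MS} Motzkin, T. S., and E. G. Straus. 1965. ``Maxima for graphs and a new proof of a theorem of Tur\'an.'' \emph{Canadian Journal of Mathematics} 17: 533--540.
\bibitem[Wei(1981)]{Wei} Wei, V. K. 1981. ``A lower bound on the stability number of a simple graph.'' Technical memorandum, Bell Laboratories.
\end{thebibliography}

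\section*{Appendix: Proofs}

All quantities are in normalized units. Define
\[
\ell_\rho(t)=(1-\rho)^2+\rho^2t,\qquad
\Phi(t,y)=\frac{1-\sqrt{(1+t)y-t}}{1+t}\quad\text{for }y\ge f_1(t)=\frac t{1+t}.
\]
The function $\Phi$ decreases in $y$ and is at most $1/(1+t)$. The identity
\[
(1+t)\ell_\rho(t)-t=(1-(1+t)\rho)^2
\]
has two consequences. First, for $0<\rho<1$,
\begin{equation}\label{eq:tangent}
f_1(t)\le\ell_\rho(t),\quad\text{with equality exactly at }t_\rho=1/\rho-1.
\end{equation}
Exclusive contracts have $t=t_\rho$ and earn $m(1-\rho)^2$. A contract therefore earns more than they do exactly when its revenue exceeds $m\ell_\rho(t)$. Second, if $\rho\le1/(1+t)$, then
\begin{equation}\label{eq:sign}
\Phi(t,y)-\rho\quad\text{and}\quad\ell_\rho(t)-y\quad\text{have the same sign.}
\end{equation}
Finally, since $(1+t)(1+(k-1)t)=1+kt+(k-1)t^2$, for all real $k\ge1$ and $t\ge0$,
\begin{equation}\label{eq:quarter}
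1+t-4f_k(t)=\frac{(1-kt)^2+(k-1)t^2(1+kt)}{(1+(k-1)t)(1+kt)}\ge0.
\end{equation}

\paragraph{Proof of Proposition \ref{prop:uniform}.}
Let $x$ be optimal and suppose that $0<x_i<t$. Write $A_j=1+x_j+\sum_{l\in N_j}x_l$, so that buyer $j$ pays $\int_{A_j-x_j}^{A_j}u^{-2}\,du$. Let $\mu$ be the sum, over $j\in N_i$, of the Lebesgue measures on $[A_j-x_j,A_j]$. Its total mass is $\sum_{j\in N_i}x_j<A_i$.

Replace $x_i$ by $x_i+y$ with $|y|$ small. The cost does not change, and only the prices of $i$ and his neighbors do. Up to a constant, revenue is
\[
\varphi(y)=-\frac1{A_i+y}+\int(u+y)^{-2}\,d\mu(u).
\]
Optimality requires $\varphi'(0)=0$, that is, $\int u^{-3}d\mu=1/(2A_i^2)$. By H\"older's inequality,
\[
\frac1{16A_i^8}=\Bigl(\int u^{-3}d\mu\Bigr)^4\le A_i\Bigl(\int u^{-4}d\mu\Bigr)^3.
\]
Hence $\int u^{-4}d\mu\ge16^{-1/3}A_i^{-3}>\frac13A_i^{-3}$, and
\[
\varphi''(0)=-2A_i^{-3}+6\int u^{-4}d\mu>0.
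\]
This contradicts optimality. \qed

\paragraph{Proof of Lemma \ref{lem:kappa}.}
By definition $\kappa(r)=\min_{0\le t\le1/2}\Phi(t,F_r(t))$, and $F_r$ is nondecreasing in $r$. So $\kappa$ is nonincreasing. Taking $t=\frac12$ gives $\kappa\le\frac23$. Taking $t=\frac13$, where $f_2=\frac3{10}$, gives $\kappa(2)\le\frac34(1-1/\sqrt{15})<\frac9{16}$.

For the lower bound, let $j\ge2$ be an integer and put $s=jt$, $v=\frac{1-s}{1+s}$ and $\beta_j=\frac{j-1}{j^2}$. Then $\frac{s^2}{1+s}=\frac{(1-v)^2}{2(1+v)}\ge\frac{1-3v}2$. The denominator in \eqref{eq:quarter} is at most $(1+s)^2$, so
\[
1+t-4f_j(t)\ge v^2+\beta_j\frac{1-3v}2\ge\frac{\beta_j}2-\frac{9\beta_j^2}{16}=:\delta_j.
\]
Since $\beta_j$ decreases from $\frac14$, the numbers $\delta_j$ are positive and decreasing. Fix an integer $k\ge2$ and let $\rho=\frac12+\frac{\delta_k}4<\frac23$. Then $4\ell_\rho(t)\ge1+t-\delta_k\ge4f_j(t)$ for $2\le j\le k$. With \eqref{eq:tangent} this gives $F_k\le\ell_\rho$, and \eqref{eq:sign} yields
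\[
\kappa(k)\ge\frac12+\frac{\delta_k}4=\frac12+\frac1{8k}+O(k^{-2}).
\]
In particular $\kappa(k)>\frac12$. In the other direction, $f_k(1/k)=k/(4k-2)$, so
\[
\kappa(k)\le\frac{1-\sqrt{\frac14+\frac3{8k-4}-\frac1k}}{1+1/k}=\frac12+\frac1{8k}+O(k^{-2}).
\]
Monotonicity extends both conclusions to real $r$. \qed

\bigskip
The next lemma is the inequality conjectured by \citet{BRRS}.\footnote{I recall that it was proved by Abiad, Kumar and Pragada through an inequality of Motzkin--Straus type. I could not confirm that reference, so a full proof is included.} The proof combines a quadratic program in the style of \citet{MS} with the exchange argument behind the bound of \citet{Faj}.

\begin{lemma}\label{lem:graph}
In a graph $H$, let $d_v$ be the degree of $v$ and $\omega_v$ the size of a largest clique containing $v$. Then
\[
\sum_v\frac1{d_v+1}\le\sum_v\frac2{d_v+1+\omega_v}\le\alpha(H).
\]
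\end{lemma}

\begin{proof}
The first inequality holds because $\omega_v\le d_v+1$. For a nonnegative vector $y$, write $y(S)=\sum_{v\in S}y_v$ and
\[
Q(y)=2\sum_vy_v-\frac12\sum_v(\omega_v+1)y_v^2-\sum_{uv\in E(H)}y_uy_v.
\]
The last sum is at most $\frac12\sum_vd_vy_v^2$. Taking $y_v=2/(d_v+1+\omega_v)$ thus gives $Q(y)\ge\sum_v2/(d_v+1+\omega_v)$. It remains to show that $\max Q\le\alpha(H)$.

Let $y$ maximize $Q$ on the nonnegative orthant, and let $S$ be its support. The first-order conditions read $(\omega_v+1)y_v+y(N_v)=2$ for $v\in S$, and they imply $Q(y)=y(S)$. Among the largest independent subsets of $S$, choose $I$ with $y(I)$ maximal. Every node of $S\setminus I$ has a neighbor in $I$. For $u\in I$, let $P_u$ consist of the nodes of $S\setminus I$ whose only neighbor in $I$ is $u$.

Two unlinked nodes of $P_u$ could replace $u$ and enlarge $I$, so $P_u\cup\{u\}$ is a clique. Any one node $v\in P_u$ can replace $u$, so $y_v\le y_u$. Hence $y(P_u)\le(\omega_u-1)y_u$. Each node of $S$ is counted at least twice in the first sum below, so
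\[
2y(S)\le\sum_{u\in I}\bigl(2y_u+y(P_u)+y(N_u)\bigr)
\le\sum_{u\in I}\bigl((\omega_u+1)y_u+y(N_u)\bigr)=2|I|.\qedhere
\]
\end{proof}

\paragraph{Proof of Theorems \ref{thm:main} and \ref{thm:cutoff}.}
By Proposition~\ref{prop:uniform}, only uniform contracts need be considered. In Steps 1--3, $n$ and $\omega$ are the actual parameters of $G$. For a target $M$ and $i\in M$, let $k_i=1+|N_i\cap M|$. Put
\[
R(M,t)=\sum_{i\in M}h_{k_i}(t),\qquad R_G(t)=\max_{M\subseteq N}R(M,t)\ge mf_1(t).
\]

\emph{Step 1: $R_G(t)\le mF_{n/m}(t)$, with equality for $G=T(n,m)$.}
For integers $k\ge1$,
\[
f_{k+1}(t)-f_k(t)=\frac{t\,(1-(k+1)t)}{(1+(k-1)t)(1+kt)(1+(k+1)t)}.
\]
Once this difference is nonpositive, it stays so for larger $k$. Hence $F_{k+1}-F_k$ equals its positive part, which is nonincreasing in $k$ and at most $f_1=F_1-F_0$. So $r\mapsto F_r(t)$ is concave and nondecreasing. The formula also shows that, for $r>1$,
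\begin{equation}\label{eq:half}
F_r(t)>f_1(t)\iff0<t<\tfrac12.
\end{equation}

Lemma~\ref{lem:graph}, applied to the subgraph induced by $M$, gives $\sum_{i\in M}1/k_i\le m$. Put mass $1/(mk_i)$ at $k_i$ for each $i\in M$, and the remaining mass at $0$. This distribution has mean $|M|/m$, so Jensen's inequality gives
\[
\frac{R(M,t)}m\le\sum_{i\in M}\frac{F_{k_i}(t)}{mk_i}\le F_{|M|/m}(t)\le F_{n/m}(t).
\]
If $n=qm+s$ with $0\le s<m$, optimizing clique by clique gives
\[
R_{T(n,m)}=(m-s)F_q+sF_{q+1}=mF_{n/m}.
\]

\emph{Step 2: the cutoff of a network.}
For $k\ge2$, the ratio
\[
\frac{h_k(t)}{f_1(t)}=\frac{1+t}{1+(k-1)t}\cdot\frac1{1+kt}
\]
is strictly decreasing in $t>0$ and tends to $1$ as $t\to0$. So $R(M,t)/f_1(t)$ equals $|M|$ if $M$ is independent, and is strictly decreasing otherwise. The ratio $R_G/f_1$ is therefore continuous and nonincreasing. It tends to $n>m$ as $t\to0$, and it equals $m$ at $t=\frac12$ by Step 1.

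Let $\tau\in(0,\frac12]$ be the first point at which $R_G/f_1=m$. Then $R_G>mf_1$ on $(0,\tau)$. For $t>\tau$ we have $R_G(t)=mf_1(t)$, and only maximum independent sets attain this revenue. Define
\begin{equation}\label{eq:kG}
\kappa_G=\min_{0\le t\le\tau}\Phi\bigl(t,R_G(t)/m\bigr)\le\frac1{1+\tau}<1.
\end{equation}

Suppose $\rho<\kappa_G$. Then $t_\rho>\tau$, and \eqref{eq:sign} gives $R_G<m\ell_\rho$ on $[0,\tau]$. For $t>\tau$, \eqref{eq:tangent} gives $R(M,t)\le m\ell_\rho(t)$, with equality exactly when $t=t_\rho$ and $M$ is a maximum independent set. This proves Theorem~\ref{thm:cutoff}(i).

Suppose $\kappa_G<\rho<\sqrt{n/m}$. I claim that the optimal profit exceeds
\[
B=\max_{t\ge0}m\bigl(f_1(t)-\rho^2t\bigr).
\]
If $\rho\ge1$, then $B=0$, while serving everybody earns $(n-m\rho^2)t+O(t^2)>0$ for small $t>0$. If $\rho<1$, then $B=m(1-\rho)^2$, and it suffices to find $t$ with $R_G(t)>m\ell_\rho(t)$. When $t_\rho<\tau$, take $t=t_\rho$. When $t_\rho\ge\tau$, take a minimizer in \eqref{eq:kG}; it satisfies $\rho\le1/(1+t)$, so \eqref{eq:sign} applies. This proves the claim. Every optimal contract thus has $R(M,t)>mf_1(t)$, which forces $|M|>m$ and $t<\tau\le\frac12$. This proves Theorem~\ref{thm:cutoff}(ii).

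If $m\rho^2\ge n$, then $R_G(t)\le nf_1(t)<m\rho^2t$ for all $t>0$. This proves Theorem~\ref{thm:cutoff}(iii).

\medskip
\emph{Step 3: $\kappa_G\ge\kappa(\min\{n/m,\omega\})$.}
Step 1 and $\tau\le\frac12$ give $\kappa_G\ge\kappa(n/m)$. It remains to prove $\kappa_G\ge\kappa(\omega)$. Within a target $M$, a clique containing $i$ has at most $\min\{k_i,\omega\}$ members. Lemma~\ref{lem:graph} therefore gives
\[
\frac{R_G(t)}m\le\sup_{k=1,2,\dots}b_k(t),\qquad b_k(t)=\frac{k+\min\{k,\omega\}}2\,h_k(t).
\]
For $k\le\omega$ we have $b_k=f_k\le F_\omega$. For $k\ge\omega$ and $t>0$,
\[
\frac{b_{k+1}(t)}{b_k(t)}=\frac{k+\omega+1}{k+\omega}\cdot\frac{1+(k-1)t}{1+(k+1)t}\le1
\iff(k+2\omega+1)t\ge1.
\]
Hence $R_G(t)/m\le F_\omega(t)$ whenever $t\ge1/(3\omega+1)$.

Now let $t<1/(3\omega+1)\le\frac17$ and $k>\omega$. Put $y=(k+\omega)t$ and $c=1-(\omega+1)t$, so that $c>\frac23(1-t)$. Both factors in the denominator of $h_k$ are at least $y+c$. Thus
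\[
b_k(t)\le\frac y{2(y+c)^2}\le\frac1{8c}<\frac3{16(1-t)}\le\frac{48+56t}{256}.
\]
The last expression is less than $\ell_{9/16}(t)=(49+81t)/256$.

So for each $t\in[0,\frac12]$, either $R_G(t)/m\le F_\omega(t)$ or $R_G(t)/m<\ell_{9/16}(t)$. In the first case $\Phi(t,R_G(t)/m)\ge\kappa(\omega)$ by definition. In the second, \eqref{eq:sign} and Lemma~\ref{lem:kappa} give $\Phi(t,R_G(t)/m)>\frac9{16}>\kappa(2)\ge\kappa(\omega)$. This completes the proof of Theorem~\ref{thm:cutoff}. Since $\kappa$ is nonincreasing, Theorem~\ref{thm:main}(i) follows.

\medskip
\emph{Step 4: sharpness.}
Let $n,m,\omega,r$ be as in Theorem~\ref{thm:main}. The network $G=T(mr,m)$ has $\min\{n,m\omega\}$ buyers, independence number $m$ and clique number $\lceil r\rceil\le\omega$. By Step 1, $R_G=mF_r$, and by \eqref{eq:half}, $\tau=\frac12$. Comparing \eqref{eq:kappa} with \eqref{eq:kG} gives $\kappa_G=\kappa(r)$. Parts (ii) and (iii) of Theorem~\ref{thm:cutoff} now give Theorem~\ref{thm:main}(ii). \qed

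\paragraph{Proof of Corollary \ref{cor:special}.}
Part (i) follows from $\kappa>\frac12$. It is sharp because the cutoff of $T(mk,m)$ is $\kappa(k)$, which tends to $\frac12$. Part (ii) follows from $\omega=2$, and $T(2m,m)$ shows that it is sharp. For (iii), if $m=1$ then $G=T(n,1)$, whose cutoff is exactly $\kappa(n)$. If $m\ge2$, then $\frac12\sqrt m>\frac23\ge\kappa(n)$, so (i) applies. \qed

\paragraph{Proof of Proposition \ref{prop:hard}.}
Given a 3SAT formula with $a$ clauses, form the usual graph $H$ with a triangle for each clause and a link between any two contradictory literals. Then $\alpha(H)\le a$, with equality exactly when the formula is satisfiable. Define the constants
\[
\sigma=4(1-\rho)^2\in(0,1),\qquad L=(2\rho-1)^{-1/2},\qquad\eta=\inf_{t\ge0}\bigl(\ell_\rho(t)-h_2(t)\bigr).
\]
The function $\ell_\rho-h_2$ is continuous and tends to infinity. It is positive at $0$, and for $t>0$ we have $h_2<f_1\le\ell_\rho$. So $\eta>0$. By repeating clauses, assume that $a\ge\max\{2,L/\eta\}$.

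Let $m=\lceil(a-1)/\sigma\rceil$ and $k=\lceil4m/(1-\sigma)\rceil$. Then $m\ge a$ and $a-1\le\sigma m<a-1+\sigma$. Build a \emph{core} by replacing each node of $H$ with a $k$-clique, and joining two cliques completely when their nodes are linked in $H$. Add a \emph{periphery} of $m$ mutually unlinked buyers, each linked to the whole core. This network has polynomial size. The core has independence number $\alpha(H)\le m$, so the periphery is a maximum independent set. Exclusive contracts earn $\sigma m/4$.

If $\alpha(H)=a$, serve $a$ mutually unlinked $k$-cliques at $t=1/k$. Since $f_k(1/k)>\frac14$, the profit exceeds $a/4-m/k\ge(a-1+\sigma)/4>\sigma m/4$.

If $\alpha(H)\le a-1$, it suffices to show that every uniform contract has revenue at most $m\ell_\rho(t)$. Suppose it serves $q$ core buyers. The case $q=0$ follows from \eqref{eq:tangent}. If $q\ge1$ and $qt<L$, the core pays at most $qt<m\eta$ and the periphery at most $mh_2(t)\le m\ell_\rho(t)-m\eta$.

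If $qt\ge L$, the periphery pays at most $mh_{q+1}(t)\le mt/L^2=m(2\rho-1)t$. The core pays no more than it would if the periphery were unserved. By Lemma~\ref{lem:graph} and \eqref{eq:quarter}, that amount is at most $(a-1)(1+t)/4\le m(1-\rho)^2(1+t)$. The two bounds add up to $m\ell_\rho(t)$. \qed

\paragraph{Proof of Proposition \ref{prop:loss}.}
By Lemma~\ref{lem:graph} and \eqref{eq:quarter}, $R_G(t)\le m(1+t)/4$. For $\rho\ge\frac12$ the optimal profit is therefore at most $m/4$, while exclusive contracts earn $m(1-\rho)^2$. On $T(mk,m)$, serving everybody at $t=1/k$ earns more than $m/4-m/k$, which tends to $m/4$. \qed

\paragraph{Proof of Proposition \ref{prop:weights}.}
Now put $\rho=z_0\sqrt{\gamma/W}\le\frac12$, so that the cost is $W\rho^2t$. Take any precisions $x$, with target $M$. For $i\in M$ define the real number $k_i=1+\sum_{j\in N_i}x_j/x_i$. Buyer $i$ pays $w_if_{k_i}(x_i)/k_i$.

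For real $k\ge1$ and $u>0$ we have $f_k(u)\le\ell_\rho(u)$, strictly if $k>1$. Indeed, if $u\le1$, then \eqref{eq:quarter} gives $f_k(u)\le\ell_{1/2}(u)$, strictly if $k>1$, and $\ell_\rho(u)$ decreases in $\rho$ on $[0,\frac12]$. If $u>1$, then $1+(k-1)u\ge k$, so $f_k(u)\le u/(1+ku)\le f_1(u)\le\ell_\rho(u)$, and the middle inequality is strict if $k>1$.

Give the buyers in $M$ independent exponential variables with rates $x_i$. Select a buyer if his variable is smaller than those of all his neighbors in $M$. The selected set is independent and contains $i$ with probability $1/k_i$. Hence $\sum_{i\in M}w_i/k_i\le W$, and revenue satisfies
\[
\sum_{i\in M}\frac{w_i}{k_i}f_{k_i}(x_i)\le\sum_{i\in M}\frac{w_i}{k_i}\ell_\rho(x_i)\le W\ell_\rho(t).
\]
So profit is at most $W(1-\rho)^2$. Equality requires $k_i=1$ for all $i\in M$, which means that $M$ is independent. It then requires $x_i=t_\rho$, by \eqref{eq:tangent}, and $\sum_{i\in M}w_i=W$. These are exactly the stated contracts, and they attain the bound. \qed

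\end{document}
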